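\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\li}{\lambda^{-1}}
\DeclareMathOperator{\conv}{\mathsf{conv}}
\DeclareMathOperator{\clconv}{\mathsf{clconv}}
\DeclareMathOperator{\cl}{\mathsf{cl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

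\begin{document}

\title{On a Short Proof of the Convexification\\ Theorem for Spectral Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a finite-dimensional FTvN system $(\V,\W,\lambda)$, Zhao~\cite{Zhao}
determined the convex hull and the closed convex hull of $\li(\cC)$ without
any invariance assumption on $\cC\subseteq\W$. We give a short proof of this
theorem from the two axioms of the system. One separation argument yields the
closed convex hull, and the convex hull follows by applying its conclusion to
finite subsets of $\cC$. The proof uses neither majorization nor the
norm-preserving property of $\lambda$. It also leads quickly to Zhao's second
theorem and to the transfer principles for invariant sets.
\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of this work is to simplify the proof of the convexification
theorem for spectral sets in Fan--Theobald--von Neumann (FTvN)
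systems~\cite{Gowda}. We first recall the setting. Throughout, $\V$ and $\W$
are real inner-product spaces of finite dimension, and $\lambda:\V\to\W$ is a
map with range $\cK:=\lambda(\V)$. The triple $(\V,\W,\lambda)$ is assumed to
be a \emph{FTvN system}, which means that
\begin{enumerate}[label=(P\arabic*),leftmargin=2.5\parindent]
\item\label{P1} $\ip{x}{y}\le\ip{\lambda(x)}{\lambda(y)}$ whenever
$x,y\in\V$, and
\item\label{P2} given $x\in\V$ and $u\in\cK$, some $y\in\li(u)$ satisfies
$\ip{x}{y}=\ip{\lambda(x)}{u}$.
\end{enumerate}
In the standard examples, $\lambda$ lists in non-increasing order the entries
of a vector, the eigenvalues of a symmetric matrix, or the singular values of a
rectangular matrix. Sets of the form $\li(\cC)=\li(\cC\cap\cK)$, where
$\cC\subseteq\W$, are called \emph{spectral}, and $\cC$ is called
\emph{feasible} when it meets $\cK$. The convex hull of $\li(\cC)$ is the
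tightest convex relaxation of the constraint $\lambda(x)\in\cC$, which explains
its interest in optimization.

The earlier results on this hull concern sets $\cC$ that are invariant in a
suitable sense (e.g., under permutations), and include the transfer principles
\begin{equation}\label{eq:transfer}
\conv\li(\cC)=\li(\conv\cC)\qquad\text{and}\qquad
\clconv\li(\cC)=\li(\clconv\cC).
\end{equation}
See Lewis~\cite{Lewis}, Kim, Tawarmalani and Richard~\cite{KTR}, and Jeong and
Gowda~\cite{JG}. Zhao~\cite[Theorem~3.2]{Zhao} dispensed with invariance by
proving that every feasible $\cC$ satisfies
\begin{equation}\label{eq:zhao}
\conv\li(\cC)=\li\big(\conv(\cC\cap\cK)+\cK^\circ\big),
\end{equation}
where $\cK^\circ$ is the polar cone of $\cK$, together with a companion formula
for the closed convex hull. For invariant sets in three particular systems,
\eqref{eq:zhao} goes back to~\cite{KTR}. A related convex hull result has since
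been used for maximum entropy sampling~\cite[Proposition~1]{SK}.

To our knowledge, the simplest available proof of the general theorem is the
one in the revised version of~\cite{Zhao}, which already includes a
simplification credited there to a referee. It has four stages. The case of a
single point is taken from the majorization criterion of Gowda and
Jeong~\cite[Proposition~8.3]{GJ}. This is extended to convex subsets of
$\cK$~\cite[Theorem~3.1]{Zhao}. General sets are reduced to convex ones by
constructing a convex decomposition, which is verified through two norm
estimates and the equality case of the Cauchy--Schwarz
inequality~\cite[Lemma~3.2]{Zhao}. Finally, a separation argument handles the
closures~\cite[Proposition~3.1]{Zhao}.

Our observation is that separation can do the work of the first three stages as
well. At first sight it cannot, because it does not distinguish a convex set
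from its closure. However, membership in the right-hand side
of~\eqref{eq:zhao} involves only finitely many points of $\cC$, and the convex
hull of the preimage of a finite set is already closed.

\subsection{Main Contributions}

We make two contributions.
\begin{enumerate}[label=(\alph*),leftmargin=1.5\parindent]
\item We prove \cite[Theorems~3.1 and~3.2]{Zhao} in full from \ref{P1},
\ref{P2} and textbook convexity. The entire argument consists of
Lemma~\ref{lem:basic}, Proposition~\ref{prop:chain} and the proof of
Theorem~\ref{thm:main}. Remark~\ref{rmk:credit} identifies the ideas that it
borrows.
\item The same argument describes the closed convex hull as the preimage of an
explicit closed set. With this description, the second result of
\cite{Zhao} and both identities in~\eqref{eq:transfer} take a few lines each
(cf.\ Sections~\ref{sec:second} and~\ref{sec:inv}).
\end{enumerate}

\subsection{Notations}

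We write $\cl$, $\conv$ and $\clconv$ for closure, convex hull and closed convex
hull. We put
$\cK^\circ:=\{v\in\W:\ip{w}{v}\le0\text{ for all }w\in\cK\}$, which is a convex
cone containing $0$. For feasible $\cC$, we abbreviate
\[
\cP_\cC:=\conv(\cC\cap\cK)+\cK^\circ .
\]

\section{Preliminaries}\label{sec:prelim}

We use three standard facts about finite-dimensional spaces
\cite[Corollaries~10.1.1 and~11.4.2, Theorem~17.2]{Rock}: a real-valued convex
function on the whole space is continuous; a point outside a nonempty closed
convex set can be strongly separated from it; and the convex hull of a compact
set is compact.

Taken together, \ref{P1} and \ref{P2} say that
\begin{equation}\label{eq:max}
\ip{\lambda(x)}{u}=\max_{y\in\li(u)}\ip{x}{y}
\qquad\text{for all }x\in\V\text{ and }u\in\cK.
\end{equation}
The following consequences are well known~\cite[Section~2]{Gowda}. We derive
them directly from~\eqref{eq:max}.

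\begin{lemma}\label{lem:basic}
The function $\ip{\lambda(\cdot)}{w}$ is convex for each $w\in\cK$, the map
$\lambda$ is continuous, and $\li(\cF)$ is compact for each finite
$\cF\subseteq\W$.
\end{lemma}

\begin{proof}
For $w\in\cK$, the function $\ip{\lambda(\cdot)}{w}$ is a maximum of linear
functions by~\eqref{eq:max}, so it is convex and hence continuous. Continuity
extends to all $w\in\W$, since $w$ is a linear combination of points of $\cK$
plus a vector orthogonal to $\cK$. Thus $\lambda$ is continuous and $\li(\cF)$
is closed. It is bounded because \ref{P1} gives $\|x\|\le\|\lambda(x)\|$.
\end{proof}

\section{Main Results}\label{sec:main}

All of our results rest on one chain of inclusions.

\begin{prop}\label{prop:chain}
For every feasible $\cC\subseteq\W$,
\begin{equation}\label{eq:chain}
\conv\li(\cC)\;\subseteq\;\li(\cP_\cC)\;\subseteq\;\li(\cl\cP_\cC)
\;\subseteq\;\clconv\li(\cC).
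\end{equation}
\end{prop}

\begin{proof}
Let $x=\sum_i t_ix_i$ be a convex combination of points $x_i\in\li(\cC)$, and
put $u:=\sum_i t_i\lambda(x_i)\in\conv(\cC\cap\cK)$. The convexity in
Lemma~\ref{lem:basic} gives $\ip{\lambda(x)}{w}\le\ip{u}{w}$ for all $w\in\cK$,
that is, $\lambda(x)-u\in\cK^\circ$. This proves the first inclusion, and the
second is trivial.

For the third, let $x\notin\clconv\li(\cC)$. Choose $c\in\V$ and
$\alpha\in\mathbb{R}$ with $\ip{c}{y}\le\alpha<\ip{c}{x}$ for all
$y\in\li(\cC)$, and consider the closed convex set
\[
\cH:=\{v\in\W:\ip{\lambda(c)}{v}\le\alpha\}.
\]
It contains $\cC\cap\cK$ by~\eqref{eq:max}, and $\cH+\cK^\circ\subseteq\cH$
because $\lambda(c)\in\cK$. Hence $\cl\cP_\cC\subseteq\cH$. But \ref{P1} gives
$\ip{\lambda(c)}{\lambda(x)}\ge\ip{c}{x}>\alpha$, so
$\lambda(x)\notin\cl\cP_\cC$.
\end{proof}

\subsection{First Result}\label{sec:first}

The next theorem is \cite[Theorem~3.2]{Zhao} with two small additions: $\cD$
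need not be convex, and the last expression in~\eqref{eq:clconv} is not stated
there.

\begin{theorem}\label{thm:main}
For every feasible $\cC\subseteq\W$,
\begin{equation}\label{eq:conv}
\conv\li(\cC)=\li(\cP_\cC)
=\{x\in\V:\lambda(x)-u\in\cK^\circ\text{ for some }u\in\conv(\cC\cap\cK)\}.
\end{equation}
If $\conv(\cC\cap\cK)\subseteq\cD\subseteq\clconv(\cC\cap\cK)$, then
\begin{equation}\label{eq:clconv}
\clconv\li(\cC)=\cl\li(\cD+\cK^\circ)=\li(\cl\cP_\cC),
\end{equation}
and this set equals $\li(\cD+\cK^\circ)$ whenever $\cD+\cK^\circ$ is closed.
\end{theorem}

\begin{proof}
Let $\lambda(x)\in\cP_\cC$. A convex combination has finitely many terms, so
$\lambda(x)\in\cP_\cF$ for some nonempty finite $\cF\subseteq\cC\cap\cK$. By
Lemma~\ref{lem:basic}, $\li(\cF)$ is compact, and hence so is its convex hull.
Applying~\eqref{eq:chain} to $\cF$, we get
\[
x\in\clconv\li(\cF)=\conv\li(\cF)\subseteq\conv\li(\cC).
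\]
Thus the first inclusion in~\eqref{eq:chain} is an equality. This
proves~\eqref{eq:conv}, whose last expression just spells out $\li(\cP_\cC)$.

Next, taking closures in~\eqref{eq:chain} shows that
\begin{equation}\label{eq:Q}
\clconv\li(\cC)=\cl\li(\cQ)\qquad\text{whenever }
\cP_\cC\subseteq\cQ\subseteq\cl\cP_\cC.
\end{equation}
If $\cQ$ is closed, then $\cl\li(\cQ)=\li(\cQ)$ by continuity. The remaining
assertions are the cases $\cQ=\cD+\cK^\circ$ and $\cQ=\cl\cP_\cC$.
\end{proof}

\begin{remark}[Special Cases]\label{rmk:special}
The intermediate results of the earlier proof are now instances of the theorem.
If $\cD\subseteq\cK$ is nonempty and convex, then $\cP_\cD=\cD+\cK^\circ$.
Hence $\li(\cD+\cK^\circ)$ equals the convex set $\conv\li(\cD)$, its closure
is $\clconv\li(\cD)$, and it is closed if $\cD+\cK^\circ$ is. This is
\cite[Theorem~3.1]{Zhao}. The choice $\cC=\{\lambda(y)\}$ gives the majorization
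criterion \cite[Proposition~8.3]{GJ}, and the inclusion
$\conv(\cC\cap\cK)\subseteq\cP_\cC$ gives \cite[Lemma~3.2]{Zhao}. Note also that
we have not used that $\lambda$ is norm-preserving or positively homogeneous,
nor that $\cK$ is closed or convex.
\end{remark}

\begin{remark}[Origin of the Ideas]\label{rmk:credit}
Identity~\eqref{eq:max} and the inequality behind the first inclusion
in~\eqref{eq:chain} are due to Gowda~\cite{Gowda}. Combining~\eqref{eq:max} with
separation is a standard technique~\cite{GJ,JG}, and our third inclusion uses
essentially the estimate that Zhao employs for closed hulls in
\cite[Propositions~3.1(ii) and~3.2(ii)]{Zhao}. Passing to compact convex hulls
of orbits $\li(u)$ is a device used by Gowda and Jeong~\cite[Section~5]{GJ} to
show that convex operations preserve spectrality. What we add is that the
separation estimate, applied to finite subsets of $\cC$, proves the exact
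formula~\eqref{eq:conv} outright.
\end{remark}

\subsection{Second Result}\label{sec:second}

Zhao also determined when $\conv(\cC\cap\cK)$ may be enlarged to
$(\conv\cC)\cap\cK$ or $(\clconv\cC)\cap\cK$ in the formulas above. Since both
hulls are now expressed as preimages, all enlargements within $\cK$ can be
treated at once.

\begin{theorem}\label{thm:second}
Let $\cC$ be feasible and $\conv(\cC\cap\cK)\subseteq\cD\subseteq\cK$. Then
\begin{enumerate}[label=(\roman*),leftmargin=1.5\parindent]
\item\label{it:i} $\conv\li(\cC)=\li(\cD+\cK^\circ)$ if and only if
$\cD\subseteq\cP_\cC$, and
\item\label{it:ii} $\clconv\li(\cC)=\cl\li(\cD+\cK^\circ)$ if and only if
$\cD\subseteq\cl\cP_\cC$.
\end{enumerate}
\end{theorem}

\begin{proof}
Adding $\cK^\circ$ changes neither $\cP_\cC$ nor its closure. So
$\cD\subseteq\cP_\cC$ implies $\cD+\cK^\circ=\cP_\cC$, and
$\cD\subseteq\cl\cP_\cC$ implies
$\cP_\cC\subseteq\cD+\cK^\circ\subseteq\cl\cP_\cC$. The ``if'' parts now follow
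from~\eqref{eq:conv} and~\eqref{eq:Q}. Conversely, by Theorem~\ref{thm:main},
the equality in~\ref{it:i} forces $\li(\cD)\subseteq\li(\cP_\cC)$, and the one
in~\ref{it:ii} forces $\li(\cD)\subseteq\li(\cl\cP_\cC)$. Apply $\lambda$ and
use $\lambda(\li(\cD))=\cD$.
\end{proof}

\noindent
To recover the formulation in~\cite{Zhao}, we need one more known fact, which is
proved in Appendix~\ref{app}.

\begin{lemma}[{\cite[Corollary~2.8]{Gowda}}]\label{lem:K}
The set $\cK$ is convex.
\end{lemma}

\begin{remark}\label{rmk:second}
By Lemma~\ref{lem:K}, the sets $\cD_1:=(\conv\cC)\cap\cK$ and
$\cD_2:=(\clconv\cC)\cap\cK$ are convex and contain $\conv(\cC\cap\cK)$.
Theorem~\ref{thm:second} therefore gives the equivalence of (a) the inclusion
$\cD_1\subseteq\cP_\cC$, (b) the equality in~\ref{it:i} for all convex $\cD$
between $\conv(\cC\cap\cK)$ and $\cD_1$, and (c) that equality for $\cD=\cD_1$.
The same holds for the equality in~\ref{it:ii}, with $\cD_2$ in place of $\cD_1$
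and $\cl\cP_\cC=\cl(\clconv(\cC\cap\cK)+\cK^\circ)$ in place of $\cP_\cC$. These
are the two parts of \cite[Theorem~3.3]{Zhao}.
\end{remark}

\subsection{Specializing the Results to Invariant Sets}\label{sec:inv}

\begin{definition}[Invariant Set {\cite{GJ,Zhao}}]
A \emph{reduced system} of $(\V,\W,\lambda)$ is a FTvN system $(\W,\W,\mu)$ in
which $\mu$ has range $\cK$ and fixes $\cK$ pointwise. A subset of $\W$ is
\emph{invariant} if it is the preimage of some set under such a map $\mu$.
\end{definition}

\noindent
For invariant sets, Jeong and Gowda~\cite[Theorem~3.2]{JG} proved the second
identity in~\eqref{eq:transfer}, and the first when $\cC$ is compact.
Compactness was removed in \cite[Corollary~3.3]{Zhao}. Both identities follow by
applying Theorem~\ref{thm:main} to each of the two systems.

\begin{corollary}
Every nonempty invariant $\cC$ satisfies~\eqref{eq:transfer}, as well as the
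inclusions $\cD_1\subseteq\cP_\cC$ and $\cD_2\subseteq\cl\cP_\cC$ of
Remark~\ref{rmk:second}.
\end{corollary}

\begin{proof}
From $\mu\circ\mu=\mu$ we get $\mu^{-1}(\cC)=\cC$. In particular, $\cC$ is
feasible. The two systems have the same range $\cK$, and hence the same set
$\cP_\cC$. Theorem~\ref{thm:main} for $\mu$ reads
\[
\conv\cC=\mu^{-1}(\cP_\cC)\qquad\text{and}\qquad
\clconv\cC=\mu^{-1}(\cl\cP_\cC).
\]
Intersecting with $\cK$ gives the two inclusions. Since
$\mu\circ\lambda=\lambda$, taking preimages under $\lambda$ gives
$\li(\conv\cC)=\li(\cP_\cC)$ and $\li(\clconv\cC)=\li(\cl\cP_\cC)$. By
Theorem~\ref{thm:main} for $\lambda$, this is~\eqref{eq:transfer}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:K}}\label{app}

The argument is standard~\cite{Gowda,GJ}. For $x\in\V$, use~\ref{P2} to choose
$x'$ with $\lambda(x')=\lambda(x)$ and $\ip{x}{x'}=\|\lambda(x)\|^2$. Both
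$\|x\|$ and $\|x'\|$ are at most $\|\lambda(x)\|$ by~\ref{P1}, so the
Cauchy--Schwarz inequality forces $\|x\|=\|\lambda(x)\|$.

Now let $u,v\in\cK$ and $t\in[0,1]$. By~\ref{P2}, there are $x\in\li(u)$ and
$y\in\li(v)$ with $\ip{x}{y}=\ip{u}{v}$. Put $z:=tx+(1-t)y$ and $w:=tu+(1-t)v$.
Expanding the squares gives $\|w\|=\|z\|=\|\lambda(z)\|$, while \ref{P1} gives
$\ip{\lambda(z)}{w}\ge t\ip{z}{x}+(1-t)\ip{z}{y}=\|z\|^2$. Hence
$\|\lambda(z)-w\|^2\le0$, and $w=\lambda(z)\in\cK$. \qed

\end{document}
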